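# Two Withheld Tests: Sharp Limits on Gaussian Process Certificates for Third-Party Test Suites

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Part-X algorithm classifies a region as safe when a Gaussian process lower confidence bound on the robustness is positive throughout it. Its authors also propose it as an evaluator of test suites produced by other tools. We ask what such a certificate is worth if the tool submits only some of the tests it ran. The Gaussian-correlation model is assumed correct and every submitted value exact. With one of $T$ tests withheld, a band of $O(\sqrt{\log T})$ standard deviations remains valid. With two withheld and at least two inputs, $(1+o(1))\sqrt T$ standard deviations are necessary and sufficient. A tool that withholds two passing tests can have an unsafe system certified at significance $\delta$ after $(2+o(1))\log(1/\delta)$ simulations, and the constant 2 is optimal. With a single input, the optimal band has $(1+o(1))\sqrt{3\log T}$ standard deviations, and a falsely certifying suite exists with probability at most $\delta^{1-o(1)}$.

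## 1 Introduction and Motivation

Search-based test generation looks for inputs $x$ in a box $S\subset\mathbb R^d$ at which the robustness $f(x)$ of a requirement is nonpositive. Part-X, due to Pedrielli et al. [1], is designed to reach a conclusion when no such input is found. In each subregion it fits a Gaussian process with predictor $m$ and standard deviation $s$. It classifies the subregion as satisfying when the estimated minimum of $m-zs$ is positive, where $z$ is a normal quantile.

Remark 1 of [1] proposes applying this rule to tests supplied by other tools, and that paper names assurance procedures and competitions as uses. An evaluator in such a setting can rerun every submitted test, but cannot see the tests that were left out. *How far can a tool mislead the evaluator by omission alone, and how large must $z$ be to prevent it?*

One might expect the model to protect itself, since hiding a failing test leaves a hole in the design where $s$ is large. We show that this intuition holds for one input and fails for two or more. The table gives the smallest $z$ for which the band $m\pm zs$ is valid against every tool that runs $T$ tests.

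| Inputs | Tests withheld | Smallest valid $z$ |
|---|---|---|
| any $d$ | at most one | $O(\sqrt{\log T})$ |
| $d\ge2$ | two, or any larger number | $(1+o(1))\sqrt T$ |
| $d=1$ | any number | $(1+o(1))\sqrt{3\log T}$ |

## 2 Literature Review

The question connects two areas: (i) uniform error bounds for Gaussian process prediction (Section 2.1); (ii) inference from selected data (Section 2.2).

### 2.1 Uniform bounds for Gaussian process prediction

Uniform bounds under a correct model appear in [2, 3]. Tuo and Wang [4] give a band that is valid for every sequential sampling policy and stopping rule, provided that all collected data are used. Bounds in the norm of the reproducing kernel Hilbert space hold for every design, but sample paths almost surely have infinite norm.

For the Gaussian kernel, Yarotsky [5] proves that univariate interpolation of sufficiently analytic functions converges for arbitrary nodes. Karvonen and Suzuki [6] observe that in several variables the worst-case error need not tend to zero, because the nodes may lie on a sphere. Lemma 6 uses a deformed sphere. Neither work bounds the error of a sample path relative to $s$.

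### 2.2 Inference after selection

It is classical that selective reporting changes the likelihood [7]. Berk et al. [8] seek a multiplier valid for every selection of regressors, and Definition 2 is the analogue for a selection of observations.

The closest mechanisms come from noisy regression with adaptive covariates. Lattimore [9] shows that adaptivity forces wider intervals. Chen, Qian, Rakhlin and Zhivotovskiy [10] show that self-normalized martingales obey a scale-free logarithmic bound in one dimension and no nontrivial such bound in two. Lemma 4 is a version of their scalar bound, and our transition from one withheld test to two parallels their dichotomy. In our setting there is no observation noise, and the tool controls only the locations at which one smooth function is evaluated.

### 2.3 Contributions

1. We find the optimal multiplier under selective reporting, including its leading constant, in every dimension (Theorems 1 and 3).
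2. We find the sharp number of simulations needed to forge a certificate for a whole region when $d\ge2$ (Theorem 2).
3. We give guarantees that hold simultaneously for all suites, even those chosen with full knowledge of $f$ (Theorems 1(iii) and 3, Proposition 1).

## 3 Evaluating a Submitted Test Suite

### 3.1 The Gaussian process certificate

Let $S$ be the subregion under evaluation, a compact box with nonempty interior. For a finite suite $X\subset S$, let $m_X$ and $s_X^2$ be the kriging mean and variance computed from the values of $f$ on $X$. We say that $X$ *certifies at level $z$* if
$$m_X(x)-z\,s_X(x)>0\qquad\text{for all }x\in S.$$
This is the condition that Part-X checks by Monte Carlo. For significance $\delta$ it takes $z$ to be the $1-\delta/2$ normal quantile, so $z^2=(2+o(1))\log(1/\delta)$. A certificate is *false* if $\min_S f\le0$. A false certificate forces $B(X)>z$, where
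$$B(X)=\sup_{x\in S\setminus X}\frac{|f(x)-m_X(x)|}{s_X(x)}.$$

### 3.2 Sequential sampling with two withheld tests

Suppose that the tool knows two partial derivatives of $f$ at a submitted point $y$. The evaluator's standardized error about them is a vector in a plane, and the tool knows this vector. A new test near $y$ reveals one component of it, which the tool selects through the direction of approach. After restandardization, that component is replaced by a fresh normal variable. If the tool always reveals the component perpendicular to the error, the squared error grows by about one per test.

**Algorithm 1 (steering).**

1. Run an initial suite $X_0$ containing $y$.
2. Run two tests extremely close to $y$, along the first two axes.
3. Repeat $n$ times: use the latest outcome to update the component to be kept hidden, then run a test near $y$ that reveals the perpendicular component.
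4. Submit everything except the two tests of Step 2.

Lemma 5 specifies Step 3. Lemma 6 chooses $X_0$ so that the accumulated error is optimistic across the whole region.

## 4 Theoretical Analysis

### 4.1 Assumptions and Notation

**Assumption 1.** The robustness $f$ is a Gaussian process with known constant mean $\mu$ and covariance $k_x(x')=e^{-|x-x'|^2/2}$. Evaluations are exact.

After rescaling, this is the model of [1] with all parameters known.

**Definition 1 (Tool).** A tool with budget $T$ evaluates $f$ at $T$ distinct points, each chosen from the earlier outcomes and independent randomness. It then submits a subset $X$ of the set $A$ of evaluated points.

**Definition 2 (Multiplier).** Fix $\delta\in(0,1)$. Then $\beta_d(T,W)$ is the infimum of all $\beta$ such that $P(B(X)\le\beta)\ge1-\delta$ for every tool with budget $T$ that withholds at most $W$ tests.

Let $H$ be the reproducing kernel Hilbert space of $k$. Translations are isometries of $H$, and the functions $e_\alpha(x)=e^{-|x|^2/2}x^\alpha/\sqrt{\alpha!}$ form an orthonormal basis. For $g=\sum g_\alpha e_\alpha\in H$, the function $\hat g=g/e_0$ is entire on $\mathbb C^d$. We write
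$$f(x)=\mu+\langle k_x,\xi\rangle,\qquad \langle g,\xi\rangle=\sum_\alpha g_\alpha\xi_\alpha,$$
with independent standard normal $\xi_\alpha$.

Let $P_X$ be the projection onto $V_X=\operatorname{span}\{k_x:x\in X\}$, and let $Q_X=I-P_X$. The space $V_X^\perp$ consists of the functions vanishing on $X$. Put $P_X\xi=m_X-\mu\in V_X$. Then $s_X(x)=\|Q_Xk_x\|$, and for $x\notin X$,
$$\frac{f(x)-m_X(x)}{s_X(x)}=\langle r_{X,x},\xi\rangle,\qquad r_{X,x}=\frac{Q_Xk_x}{\|Q_Xk_x\|}.$$
The *innovation* of a test $x$ is $r_{A',x}$, where $A'$ is the set of all earlier tests. Constants $C$ depend only on $d$ and $S$ unless stated otherwise. We use the Borell–TIS and Slepian inequalities in their standard forms [11].

### 4.2 Main Results

We start with the standard conditioning property of sequential designs (see [4, 12]).

**Lemma 1 (Innovations).** *If $t_1,\dots,t_T$ are the innovations of a tool, the variables $\langle t_j,\xi\rangle$ are standard normal, each independent of the past. Hence $\|P_A\xi\|^2\sim\chi^2_T$. Given the tool's data, $f-m_A$ has the law it would have for the fixed design $A$.*

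The next estimate controls high-order coefficients uniformly over designs.

**Lemma 2 (Reduction of high orders).** *Let $y_1,\dots,y_N\in[-a,a]$, with repetitions allowed. Let $l\ge N$ and $|\sum y_i|\le a\sqrt l$. Then the univariate basis functions satisfy $e_l=\sum_{j<N}A_{lj}e_j$ at every $y_i$, where $|A_{lj}|\le C_a2^{-(l-j)}$.*

*Proof.* Let $\sum_{j<N}c_{lj}t^j$ be the remainder of $t^l$ modulo $\prod(t-y_i)$, and put $A_{lj}=c_{lj}\sqrt{j!/l!}$. Bounded values of $l$ are absorbed in $C_a$, so assume $l\ge256a^2$.

Write $p(w)=\prod(1-y_iw)=\sum p_iw^i$ and $1/p(w)=\sum h_iw^i$. Long division gives
$$c_{lj}=-\sum_{i=0}^{l-N}h_i\,p_{l-j-i}.$$
On $|w|=8/\sqrt l$ we have $|\log p(w)|\le a\sqrt l\,|w|+Na^2|w|^2\le C_a$. Cauchy's estimate gives $|p_i|,|h_i|\le C_a(\sqrt l/8)^i$. Also $l!/j!\ge(l!)^{(l-j)/l}\ge(l/4)^{l-j}$. Hence $|A_{lj}|\le C_a(l-j+1)4^{-(l-j)}$. ∎

**Lemma 3 (Free points).** *Fix a finite $A\subset S$ and $p\ge1$ with $N=|A|+p\ge2$. Let $\mathcal G$ be the set of unit vectors $g\perp V_A$ that lie in $V_{A\cup Y}$ for some $Y\subset S$ with $|Y|\le p$. Then*
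$$\mathbb E\sup_{g\in\mathcal G}|\langle g,\xi\rangle|\le C\sqrt{p\log N}.$$

*Proof.* Write $g=\sum c_xk_x$, so that $g_\alpha=\sum c_xe_\alpha(x)$. Applying Lemma 2 in the coordinate where $\alpha$ is largest gives $|g_\alpha|\le C2^{N-|\alpha|_\infty}$ whenever $|\alpha|_\infty\ge N^2$.

Let $\Pi$ keep the coordinates with $|\alpha|_\infty<L$, where $L$ is a large constant multiple of $N^2$. Then $\|g-\Pi g\|\le1/N$ for all $g\in\mathcal G$, and also for all unit $g\in V_A$. Let $P'$ project onto $\Pi V_A$, and split
$$g=(g-\Pi g)+P'\Pi g+(I-P')\Pi g.$$

The first term contributes $O(1)$ to the expected supremum, by the coefficient bound. For unit $g'\in V_A$, orthogonality gives $|\langle\Pi g,\Pi g'\rangle|\le N^{-2}$, while $\|\Pi g'\|\ge1/2$. So the second term has norm at most $2N^{-2}$. It lies in a fixed space of dimension at most $N$, and also contributes $O(1)$.

For the third term $h$ we use Barvinok's tensor-power argument [13]. We have $\|h\|\le1$. After absorbing the factors $e_0(y)$ into the weights $c_y$, the vector $h$ is a fixed polynomial in the $p(d+1)$ weights and coordinates of $Y$, of degree at most $L$ in each. The tensors $h^{\otimes K}$ therefore span a space of dimension at most $(KL+1)^{p(d+1)}$.

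Let $\tilde\xi=(\xi+i\xi')/\sqrt2$, where $\xi'$ is an independent copy of $\xi$. A symmetric unit tensor $w$ satisfies $\mathbb E|\langle w,\tilde\xi^{\otimes K}\rangle|^2=K!$. Cauchy–Schwarz in an orthonormal basis of the span gives
$$\mathbb E\sup_h|\langle h,\tilde\xi\rangle|^{2K}\le K!\,(KL+1)^{p(d+1)}.$$
Take $K=\lceil p\log N\rceil$ and use $|\langle h,\xi\rangle|\le\sqrt2|\langle h,\tilde\xi\rangle|$. ∎

We now compare one withheld test with two.

**Lemma 4 (One withheld test).** *Every tool with budget $T$ satisfies*
$$\mathbb E\max_{x\in A}\exp\big(\tfrac14\|P_A\xi-P_{A\setminus\{x\}}\xi\|^2\big)\le3T^2.$$

*Proof.* Let $A_j=\{x_1,\dots,x_j\}$ be the first $j$ tests, and fix $i$. For $j\ge i$, let $u_j$ be a unit vector spanning $V_{A_j}\ominus V_{A_j\setminus\{x_i\}}$, and put $Z_j=\langle u_j,\xi\rangle$.

For $j>i$, the vector $u_j$ is a combination of the orthonormal vectors $u_{j-1}$ and $t_j$, with coefficients determined by the locations. Given the past, $Z_j$ is thus normal with mean $\pm\sqrt{1-v}\,Z_{j-1}$ and variance $v$, for a predictable $v\in[0,1]$. Hence
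$$\mathbb E[e^{Z_j^2/4}\mid\text{past}]=\frac{\exp\frac{(1-v)Z_{j-1}^2}{4-2v}}{\sqrt{1-v/2}}\le\exp\Big(\frac{Z_{j-1}^2}4+\frac v8(4-Z_{j-1}^2)\Big)\le\max(e^{Z_{j-1}^2/4},e).$$
Since $\mathbb Ee^{Z_i^2/4}=\sqrt2$, we obtain $\mathbb Ee^{Z_T^2/4}\le3T$. Sum over $i$. ∎

**Lemma 5 (Two withheld tests).** *Let $d\ge2$, let $X_0\subset S$ be finite, and let $y\in X_0$ be interior to $S$. Let $\nu$ be the unit vector along $Q_{X_0}\partial_1k_y$, where $\partial_i k_y$ denotes the derivative in $y_i$. Fix $n\ge1$, $\varepsilon\in(0,1)$ and a step function $q$ with finitely many values.*

*There is a tool that runs $X_0$ and then $n+2$ tests within $\varepsilon$ of $y$, withholds only the first two of these, and has the following property. Let $t_0,\dots,t_{n+1}$ be the innovations of the $n+2$ tests, let $\zeta_j=\langle t_j,\xi\rangle$, and let $u$ be the unit vector along $t_0-\sum_{j=1}^nq(\zeta_j)t_j$. Then*
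$$\|t_0-\nu\|\le\varepsilon,\qquad\|P_A-P_X-u\otimes u-t_{n+1}\otimes t_{n+1}\|_{\rm op}\le\varepsilon,\tag{1}$$
*and $\|r_{X,x}-u\|\le\varepsilon$ for some $x\in S\setminus X$ determined by the tool's data.*

*Proof.* First replace the two withheld tests by the vectors $\partial_1k_y$ and $\partial_2k_y$, which span a plane $D$. These two vectors and any finitely many distinct kernels are linearly independent, by the independence of exponential monomials. So $Q_YD$ is a plane for every finite $Y\ni y$. For a direction $v$ in the first two coordinates, $Q_Yk_{y+hv}/h\to Q_Y\partial_vk_y$ as $h\downarrow0$. Therefore:

(∗) Every unit vector of $Q_YD$ is a limit of vectors $r_{Y,x}$ with $x\to y$.

For each sequence $a_1,\dots,a_n$ of values of $q$ we construct points $x_1,\dots,x_n$, with $x_j$ depending only on $a_1,\dots,a_j$. Put $X_j=X_0\cup\{x_1,\dots,x_j\}$. Let $t_0=\nu,t_1,t_2,\dots$ be the Gram–Schmidt orthonormalization of $\partial_1k_y,\partial_2k_y,k_{x_1},\dots$ against $V_{X_0}$. Let $u_j$ be the unit vector along $t_0-\sum_{i=1}^ja_it_i$, and let $D_j$ project onto $Q_{X_j}D=(V_{X_j}+D)\ominus V_{X_j}$. We maintain
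$$\|D_j-u_j\otimes u_j-t_{j+1}\otimes t_{j+1}\|_{\rm op}\le\varepsilon_j:=7^{j-n}\varepsilon/6.\tag{2}$$
For $j=0$ the left side is zero.

Assume (2) for $j-1$. The vector $u_j$ lies in the plane spanned by $u_{j-1}$ and $t_j$. Let $w$ be a unit vector of that plane orthogonal to $u_j$. By (2), $w$ is within $2\varepsilon_{j-1}$ of a unit vector of $Q_{X_{j-1}}D$. By (∗), we can choose $x_j$ within $\varepsilon$ of $y$ so that $r=r_{X_{j-1},x_j}$ satisfies $\|r-w\|\le3\varepsilon_{j-1}$. Now
$$D_j=D_{j-1}+t_{j+1}\otimes t_{j+1}-r\otimes r,\qquad u_{j-1}\otimes u_{j-1}+t_j\otimes t_j-w\otimes w=u_j\otimes u_j.$$
Since $\|r\otimes r-w\otimes w\|_{\rm op}\le6\varepsilon_{j-1}$, this proves (2) for $j$. A last use of (∗) gives $x$ with $\|r_{X_n,x}-u_n\|\le\varepsilon/2$.

Keep all these points, and replace the two derivatives by tests displaced from $y$ by $h$ along the first two axes. Since $k_y\in V_{X_0}$, this replaces derivatives by difference quotients in the Gram–Schmidt process. As $h\downarrow0$, all innovations and projections converge to those above. There are finitely many sequences $(a_j)$, so a single $h>0$ gives the stated bounds for all of them.

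Finally, $\zeta_j$ is observed before $x_j$ has to be chosen. The tool can therefore take $a_j=q(\zeta_j)$. ∎

We use the lemma with the following choice of $q$. Given $\kappa\in(0,1)$, choose a step function $q_0$ with $\mathbb Eq_0(\zeta)^2=1$ and $\gamma=\mathbb E\zeta q_0(\zeta)>\kappa$, where $\zeta$ is standard normal. Choose $\eta>0$ with $\gamma\eta/\sqrt{1+\eta^2}=\kappa$, and put $q=\eta q_0/\sqrt n$. By Lemma 1 and the law of large numbers, as $n\to\infty$,
$$-\frac{\langle u,\xi\rangle}{\sqrt n}\to\kappa,\qquad\langle u,t_0\rangle\to b:=(1+\eta^2)^{-1/2}\qquad\text{in probability}.\tag{3}$$

**Theorem 1 (Optimal multiplier).** *As $T\to\infty$:*

*(i) $\beta_d(T,1)=O(\sqrt{\log T})$ for every $d$.*

*(ii) If $d\ge2$, then $\beta_d(T,W)=(1+o(1))\sqrt T$, uniformly in $2\le W\le T$.*

*(iii) For every $d$, $\ \mathbb E\sup_{|X|\le T}B(X)\le C\sqrt{T\log T}$.*

*Proof.* For $X\subset A$, both $s_A(x)$ and $\|(P_A-P_X)k_x\|$ are at most $s_X(x)$. Splitting $f-m_X$ at $m_A$ gives
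$$B(X)\le B(A)+\|P_A\xi-P_X\xi\|.\tag{4}$$
Lemma 1 and Lemma 3 with $p=1$ give $\mathbb EB(A)\le C\sqrt{\log T}$. Together with Lemma 4, this proves (i). The last term of (4) is at most $\|P_A\xi\|=\sqrt T+O_P(1)$, which proves the upper bound in (ii).

For the lower bound, apply Lemma 5 with $X_0=\{y\}$, $n=T-3$ and $\varepsilon=1/T$. Given the data, $\langle r_{X,x}-u,\xi\rangle$ has variance at most $\varepsilon^2$ and mean at most $\varepsilon\|P_A\xi\|$ in absolute value. By (3), $B(X)\ge(\kappa-o_P(1))\sqrt T$, and $\kappa<1$ is arbitrary.

Part (iii) is Lemma 3 with $A=\emptyset$ and $p=T+1$. ∎

A large error at one point does not yet produce a certificate. For that we need an initial suite whose posterior uncertainty is dominated by a single, essentially nonnegative, function.

**Lemma 6 (A nearly rank-one posterior).** *Let $d\ge2$ and let $x_0$ be interior to $S$. There is $c_1>0$ such that every $c>0$ admits an integer $M$ with the following property. For every $\varepsilon>0$ there are a suite $X_0$ of at most $M$ interior points within $\varepsilon$ of $x_0$, and a point $y\in X_0$, such that the vector $\nu$ of Lemma 5 satisfies, on $S$,*
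$$\nu(x)\ge c_1|x-x_0|^2-\varepsilon,\qquad\sigma(x):=\operatorname{dist}(k_x,V_{X_0}+\mathbb R\nu)\le c|x-x_0|^2+\varepsilon.$$

*Proof.* Translate so that $x_0=0$. For a large even $N$, put
$$G(x)=\sum_ix_i^2+\frac{(x_1\cdots x_d)^N}{(N!)^{d/2}},\qquad L(g)=\tfrac12\partial_1^2\hat g(0).$$
Then $|x|^2\le G(x)\le2|x|^2$ on $S$.

*Step 1: if $\|g\|\le1$ and $\hat g$ vanishes on the complex zero set of $G$ near $0$, then*
$$|g(x)-L(g)e_0(x)G(x)|\le C_0N^{-1/2}|x|^2\quad\text{on }S,\tag{5}$$
*with $C_0$ independent of $N$.*

Suppose $G=G_1G_2$ for complex polynomials with $G_2(0)\ne0$. For $i\ne j$, consider the maximum minus the minimum of $\alpha_i-\alpha_j$ over the monomials $x^\alpha$ of a polynomial. This quantity is additive under products. It equals 4 for $G$. It is at least 4 for $G_1$, whose lowest part is a multiple of $\sum x_i^2$. So it is zero for $G_2$, which is therefore a polynomial in $x_1\cdots x_d$. Since $G$ does not vanish identically on any level set of this product, $G_2$ is constant.

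Thus every irreducible factor of $G$ vanishes at $0$. None is repeated, because $\sum x_i^2$ is not a square. By the identity theorem, $\hat g$ vanishes on every component of $\{G=0\}$, so $\psi=\hat g/G$ is entire. Note that $\psi(0)=L(g)$.

Put $\Lambda=(N^N/N!)^{d/2}$. On the torus $|x_1|=\dots=|x_d|=\sqrt N$ we have $|G|\ge\Lambda-dN\ge\Lambda/2$. The mean of $|\hat g|^2$ there is $\sum g_\alpha^2N^{|\alpha|}/\alpha!\le\Lambda^2$. So the Taylor coefficients of $\psi$ satisfy $\sum|\psi_\alpha|^2N^{|\alpha|}\le4$. Cauchy–Schwarz gives $|\psi(x)-\psi(0)|\le CN^{-1/2}$ on $S$, which proves (5).

*Step 2: finitely many Taylor conditions suffice.* Near $0$ we have $G=\sum_i\Phi_i^2$ for the analytic change of coordinates
$$\Phi(x)=\Big(x_1\sqrt{1+x_1^{N-2}(x_2\cdots x_d)^N/(N!)^{d/2}},\ x_2,\dots,x_d\Big).$$
Let $J_m$ be the set of $g$ with $\|g\|\le1$ for which every homogeneous Taylor term of $\hat g\circ\Phi^{-1}$ of degree at most $m$ is divisible by $\sum x_i^2$.

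Weak convergence in $H$ implies locally uniform convergence of $\hat g$ on $\mathbb C^d$. So the sets $J_m$ are weakly compact and decreasing, and Step 1 applies to their intersection. Elements of $J_2$ vanish at $0$ together with their gradients. Hence $\sup_S|g-L(g)e_0G|/|x|^2$ is weakly continuous on $J_2$. It follows that, for some $m\ge2$, (5) holds on $J_m$ with $2C_0$ in place of $C_0$.

*Step 3: finitely many tests suffice.* Choose a finite subset $Y$ of the unit sphere, containing $(\pm1,0,\dots,0)$, such that every polynomial of degree at most $m$ vanishing on $Y$ vanishes on the sphere. Put $M=|Y|$, $X_0=\Phi^{-1}(hY)$ and $y=(h,0,\dots,0)$. Then $\pm y\in X_0$.

Let $g\perp V_{X_0}$ with $\|g\|\le1$, and let $p_l$ be the homogeneous Taylor terms of $\hat g\circ\Phi^{-1}$. Uniformly in $g$, we have $\sum_{l\le m}h^lp_l=O(h^{m+1})$ on $Y$, and hence on the sphere. Project onto the spherical harmonics of degree $l\le m$. Terms of lower degree drop out, so the degree-$l$ harmonic component of $p_l$ is $O(h)$.

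A homogeneous polynomial for which this component is zero is divisible by $\sum x_i^2$. Thus every weak limit of such $g$ as $h\to0$ lies in $J_m$. By compactness, for small $h$ all such $g$ satisfy
$$|g(x)-L(g)e_0(x)G(x)|\le2C_0N^{-1/2}|x|^2+\varepsilon/2\quad\text{on }S.\tag{6}$$

*Step 4: the vector $\nu$.* For the same $g$, the equalities $\hat g(\pm y)=0$ give
$$L_h(g):=\partial_1\hat g(y)/(2h)=L(g)+O(h).$$
On $V_{X_0}^\perp$, the functional $L_h$ is a positive multiple of $\langle\cdot,\nu\rangle$, so $\nu$ maximizes it over the unit ball. The function $e_0(G-h^2)$ lies in $V_{X_0}^\perp$, has norm at most $\sqrt{2d+2}$, and has $L=1$. Hence $L(\nu)\ge1/(2d)$ for small $h$. For large $N$, (6) then gives the bound on $\nu$ with $c_1=\min_Se_0/(4d)$.

Finally, $\sigma(x)$ is the supremum of $|g(x)|$ over unit $g\perp V_{X_0}$ with $L_h(g)=0$. These $g$ have $L(g)=O(h)$. So (6) gives the bound on $\sigma$, provided that $2C_0N^{-1/2}\le c$ and $h$ is small. ∎

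**Theorem 2 (Cost of a forged certificate).** *Let $d\ge2$, let $x_0$ be interior to $S$, and let $z\to\infty$.*

*(i) If $\lambda>1$, there are tools that run at most $\lambda z^2$ tests, all within $2/z^2$ of $x_0$, withhold two, and satisfy*
$$P\big(f(x_0)>0\text{ and }X\text{ does not certify at level }z\big)\to0.$$

*(ii) If $\lambda<1$, the probability of a false certificate at level $z$ tends to zero, uniformly over tools that run at most $\lambda z^2$ tests and withhold any number.*

In (i), one passing nominal input is enough to have the whole region certified, whatever its falsification volume. On the event $f(x_0)>0$, with probability tending to one, the two withheld tests pass as well.

*Proof.* Part (ii) follows from (4), which gives $B(X)\le(\sqrt\lambda+o_P(1))z$ uniformly over tools.

For (i), translate so that $x_0=0$. Choose $\kappa<1$ with $\theta=(\kappa\sqrt\lambda-1)/2>0$, and let $b$ be as in (3). Apply Lemma 6 with $c=\min(1,\theta)bc_1/32$ and $\varepsilon=z^{-2}$. The integer $M$ does not depend on $z$. Apply Lemma 5 with the same $\varepsilon$ and with $n=\lfloor\lambda z^2\rfloor-M-2$.

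Put $Z=-\langle u,\xi\rangle$ and $t=t_{n+1}$. By (3) and Lemmas 1 and 3, with probability tending to one,
$$(1+\theta)z\le Z\le\|P_A\xi\|\le2\sqrt\lambda\,z,\qquad\langle u,\nu\rangle\ge b/2,\qquad B(A)\le z,\qquad|\zeta_{n+1}|\le z.$$
On this event, (1) gives, uniformly on $S$,
$$m_X\ge f-zs_A+Zu-z|t|-O(1/z),\qquad s_X\le s_A+|u|+|t|+\varepsilon.$$

Every unit $g\perp V_{X_0}$ satisfies $|g(x)-\langle g,\nu\rangle\nu(x)|\le\sigma(x)$. Since $t_0\in V_A$, $t\perp t_0$ and $\|t_0-\nu\|\le\varepsilon$, we obtain
$$s_A\le\sigma+\varepsilon,\qquad|t|\le\sigma+\varepsilon,\qquad u(x)\ge\tfrac14bc_1|x|^2-2\varepsilon.$$
In particular $|u|\le u+4\varepsilon$. Therefore
$$\begin{aligned}m_X(x)-zs_X(x)&\ge f(x)+(Z-z)u(x)-4z\sigma(x)-O(1/z)\\&\ge f(x)+\tfrac18\theta bc_1z|x|^2-O(1/z).\end{aligned}$$
The minimum of the last expression over $S$ tends to $f(0)$ almost surely, because $f$ is continuous. ∎

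We turn to a single input. Put $\xi_i(b)=\langle e_i(\cdot-b),\xi\rangle$. For each $b\in\mathbb R$, these variables are independent and standard normal.

**Lemma 7 (All univariate suites).** *Let $d=1$ and $B_n=\sup_{|X|=n}B(X)$. Then*
$$P(B_n>C+v)\le C\sqrt{n+1}\,e^{-v^2/2}\qquad(v\ge0).$$

*Proof.* Let $g=r_{X,x}$, let $b$ be the average of the points of $X\cup\{x\}$, and put $g_i=\langle g,e_i(\cdot-b)\rangle$. Translate so that $b=0$. With $a$ the length of $S$, Lemma 2 applies to $X\cup\{x\}$ for all $l\ge n+1$, and to $X$ for all $l\ge n$.

Since $g\in V_{X\cup\{x\}}$, the first application gives $g_l=\sum_{j\le n}A_{lj}g_j$ for $l>n$. Let $A'_{lj}$ be the coefficients from the second application. The space $V_X$ satisfies the relations $h_l=\sum_{j<n}A'_{lj}h_j$ for $l\ge n$, and by counting dimensions it is defined by them. So $e_j+\sum_{l\ge n}A'_{lj}e_l\in V_X$ for $j<n$, and $g\perp V_X$ gives $g_j=-\sum_{l\ge n}A'_{lj}g_l$. The two identities yield
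$$|g_i|\le C2^{-|i-n|}\quad\text{for all }i.\tag{7}$$

Cover $S$ by $O(\sqrt{n+1})$ intervals $I$ of length at most $(n+1)^{-1/2}$. Since $\xi_i'=\sqrt{i+1}\,\xi_{i+1}-\sqrt i\,\xi_{i-1}$, we have
$$\mathbb E\sup_I|\xi_i|\le1+\sqrt{(2i+1)/(n+1)}.$$
Hence the supremum of $|\sum g_i\xi_i(b)|$, over $b\in I$ and unit sequences obeying (7), has mean at most $C$. Apply Borell–TIS and sum over the intervals. ∎

**Lemma 8 (Decorrelation).** *Let $|b|\le1$ and $v_m=\langle e_n(\cdot-b),e_m\rangle$. If $n\le T/4$, then $\sum_{m\ge\lfloor T/2\rfloor}v_m^2\le C/T$. For every $\rho>0$ there is $K$ such that $|b|\sqrt n\ge K$ implies $\sup_m|v_m|\le\rho$.*

*Proof.* The function $v=e_n(\cdot-b)$ solves $(x-b)(v'+(x-b)v)=nv$. In coefficients,
$$(m-n+b^2)v_m=b\big(\sqrt m\,v_{m-1}+\sqrt{m+1}\,v_{m+1}\big).\tag{8}$$
For large $T$ and $m\ge\lfloor T/2\rfloor$, this gives $|v_m|\le CT^{-1/2}(|v_{m-1}|+|v_{m+1}|)$, which proves the first claim.

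If the second claim fails, there is a sequence of triples $(n,m,b)$ with $|b|\sqrt n\to\infty$ and $|v_m|>\rho$. By (8), $m/n\to1$ and $(m-n+b^2)/(b\sqrt m)$ is bounded. Along a subsequence, this ratio tends to some $\tau$ and each $v_{m+j}$ tends to some $w_j$. Dividing (8) at index $m+j$ by $b\sqrt m$ gives $\tau w_j=w_{j-1}+w_{j+1}$, with $w\in\ell^2(\mathbb Z)$ and $w_0\neq0$. But the Fourier series of $w$ vanishes wherever $2\cos\vartheta\ne\tau$, so $w=0$, a contradiction. ∎

**Theorem 3 (A single input).** *Let $d=1$.*

*(i) $\beta_1(T,T)=(1+o(1))\sqrt{3\log T}$. The upper bound holds simultaneously for all suites of size at most $T$.*

*(ii) For large $z$, the probability that some finite suite gives a false certificate at level $z$ is at most $e^{-z^2/2+Cz}$.*

*Proof.* (i) Summing Lemma 7 over $n\le T$ gives
$$P\big(\max_{n\le T}B_n>C+v\big)\le CT^{3/2}e^{-v^2/2},$$
which proves the upper bound.

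For the lower bound, center $S$ at $0$ and fix $\rho\in(0,1)$. Consider the pairs $(n,b)$ with $T/8\le n\le T/4$ and with $b$ in a grid of spacing $K\sqrt{8/T}$ in $S\cap[-\frac12,\frac12]$. There are $\Theta(T^{3/2})$ pairs. By Lemma 8, the variables $\xi_n(b)$ have pairwise correlations at most $\rho$. Slepian's inequality gives
$$\max\xi_n(b)\ge(\sqrt{1-\rho}-o_P(1))\sqrt{3\log T}.$$

As $N$ distinct points tend to $b$, divided differences show that the span of their kernels tends to $\operatorname{span}\{e_j(\cdot-b):j<N\}$. For each pair we can therefore fix a suite $X$ of size $n$ and a point $x$ with $r_{X,x}$ within $T^{-1/2}$ of $\pm e_n(\cdot-b)$. By the same fact and Lemma 8, a tight cluster of $\lfloor T/2\rfloor$ tests at $0$ predicts every $\xi_n(b)$ with error variance $O(1/T)$.

The tool runs this cluster and selects the pair with the largest prediction. It then runs the corresponding suite, spends any remaining budget arbitrarily, and submits only that suite. The approximation errors are $O(T^{3/2})$ fixed centered Gaussian variables of variance $O(1/T)$, so their maximum is $o_P(1)$. Thus $B(X)\ge\max\xi_n(b)-o_P(1)$. Let $\rho\to0$.

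(ii) A false certificate of size $n\le z^2$ forces $B_n>z$. By Lemma 7, this has total probability at most $Cz^3e^{-(z-C)^2/2}$. The same lemma shows that, outside an event of probability $e^{-z^2}$, we have $B_n\le n$ for all $n>z^2$.

A unit $g\in H$ satisfies $|g^{(n)}|\le\sqrt{(2n-1)!!}\le\sqrt{2^nn!}$. Applying the interpolation remainder formula to $g\perp V_X$ gives $s_X\le C^n/\sqrt{n!}$. Outside the exceptional event, every suite of size $n>z^2$ thus has $|f-m_X|\le e^{-z^2}$ on $S$. A false certificate then forces $-e^{-z^2}<\min_S f\le0$.

By [14, Theorem 2.1], the supremum $U$ of a bounded separable centered Gaussian process with unit variance satisfies $P(|U-v|\le\epsilon)\le4\epsilon(\mathbb EU+1)$ for all $v$. With $U=\sup_S(\mu-f)$, the last event has probability at most $Ce^{-z^2}$. ∎

## 5 Numerical Considerations

The tool of Theorem 2 uses extremely close tests and exact arithmetic. We ran no experiments and do not claim that it works in double precision. Implementations usually add a nugget $\omega\in(0,1]$ to the diagonal of the correlation matrix. A standard truncation argument shows that this also limits the effect of selection.

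**Proposition 1 (Nugget).** *Let $B^\omega(X)$ be defined as $B(X)$, using the predictor and variance with nugget $\omega$. In every dimension,*
$$\mathbb E\sup_{|X|\le n}B^\omega(X)\le C\,(\log(2n/\omega))^{d/2}.$$

*Proof.* Let $w$ be the vector of kriging weights at $x$, and put $g=k_x-\sum w_ik_{x_i}$. The variance is $s^2=\|g\|^2+\omega|w|_2^2$. Hence $|w|_1\le s\sqrt{n/\omega}$ and $1=\|k_x\|\le s+|w|_1$.

Let $\Pi$ keep the coordinates with $|\alpha|_\infty<L$, and put $\Delta=\sup_S|f-\mu-\Pi\xi|$. Then $\mathbb E\Delta\le C2^{-L}$ and $\mathbb E\|\Pi\xi\|\le L^{d/2}$. The prediction error satisfies
$$|\langle g,\xi\rangle|\le s\|\Pi\xi\|+(1+|w|_1)\Delta\le s\big(\|\Pi\xi\|+3\sqrt{n/\omega}\,\Delta\big).$$
Take $L=\lceil\log_2(2n/\omega)\rceil$. ∎

## 6 Conclusion

A correct model and verified test outcomes do not make a Gaussian process certificate trustworthy. With two or more inputs, two withheld tests force asymptotically the same multiplier as arbitrarily many. They also suffice to forge a certificate at the optimal cost of $(2+o(1))\log(1/\delta)$ simulations. An evaluator can protect itself by requiring the complete test log, or by combining a nugget with the multiplier of Proposition 1.

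One gap remains. For $d\ge2$ and suites of size $n$ chosen with full knowledge of $f$, Theorem 1 places the optimal multiplier only between $(1-o(1))\sqrt n$ and $O(\sqrt{n\log n})$. The analysis also treats one subregion with known parameters, and does not cover estimated hyperparameters or the branching loop of Part-X.
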